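# On the Cost of the Missing Normal Gradient in Optimization over Embedded Submanifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian gradient methods on an embedded submanifold are usually analyzed under a smoothness assumption in the ambient space, although they see only the tangential part of the gradient. We determine what the missing normal part costs. Let $L$ be the ambient smoothness constant, $G$ a bound on the normal gradient, $\Delta$ the initial gap, and $1/\kappa$ a lower bound on the reach. For all values of these parameters, the worst-case number of function values and Riemannian gradients needed to find an $\epsilon$-stationary point is

$$
\Theta\left(1+\frac{L\Delta}{\epsilon^2}+\min\left\{\frac{\Lambda}{\epsilon^2},\ \Big(\frac{\kappa^2\Delta^2\Lambda}{\epsilon^4}\Big)^{1/3}\right\}\right),\qquad \Lambda=G^2+\frac{GL\Delta}{\epsilon}.
$$

Thus the curvature term of the standard bound $(L+\kappa G)\Delta/\epsilon^2$ can be removed from the leading order. Without a curvature bound the complexity is $\Theta(\epsilon^{-3})$, against $\Theta(\epsilon^{-2})$ with Euclidean gradients. The upper bound is attained by a projection-based Bregman method that learns its normal correction from rejected steps. It extends to composite objectives and to two-sided relative smoothness for a class of reference functions that includes the quartic one. The lower bound holds for randomized algorithms with access to all Riemannian derivatives.

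## 1 Introduction

We consider the problem

$$
\min_{x\in\mathcal M}\ F(x)=f(x)+g(x),\tag{1.1}
$$

where $\mathcal M\subseteq\mathbb R^n$ is a closed embedded submanifold, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, and $g:\mathbb R^n\to\mathbb R$ is convex. The manifold and $g$ are known, while $f$ is accessed through an oracle. At $x\in\mathcal M$, the Euclidean gradient splits into a tangent and a normal vector:

$$
\nabla f(x)=\operatorname{grad}f(x)+\nu(x).
$$

He et al. (2025) proposed two Bregman gradient methods for (1.1) when $f$ is relatively smooth in $\mathbb R^n$. Their assumption concerns $\nabla f$, but their iterates depend on $f$ only through its values on $\mathcal M$ and through $\operatorname{grad}f$. The discarded vector $\nu$ returns in the analysis, where the coefficient of $\epsilon^{-2}$ contains a gradient bound multiplied by a curvature constant. Their projection-based method also contains a free *correction normal vector*. This vector must be at most a constant times the length of the update direction, and it does not improve the bound.

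This suggests a question. *Can a normal correction, computed from Riemannian information alone, do the work of the true normal gradient? If it cannot, how much is lost?*

The answer depends on whether the smoothness inequality has one side or two. We mainly use the two-sided form of Bolte et al. (2018).

**Definition 1.1 (Two-sided relative smoothness).** Let $h$ be convex and differentiable, and let $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. We call $f$ two-sided $L$-smooth relative to $h$ if

$$
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le L\,D_h(y,x)\qquad\text{for all }x,y\in\mathbb R^n.\tag{1.2}
$$

For $h=\frac12\|\cdot\|^2$, this says that $\nabla f$ is $L$-Lipschitz. Every polynomial of degree at most four satisfies (1.2), for some $L$, with $h=\frac14\|\cdot\|^4+\frac12\|\cdot\|^2$.

### 1.1 Motivating examples

**Zigzagging on a cylinder.** The curvature term reflects the actual behavior of existing methods. Let $\mathcal M=\{(\cos\theta,\sin\theta,b)\}$ and $f(x)=-Gx_1+\varphi(x_3)$, where $\varphi'(b)=\max\{-\delta,\min\{b,\delta\}\}$. The reach and the Lipschitz constant of $\nabla f$ both equal one. Fix an integer $k\ge1$. For small $\theta_0>0$, put $\delta=2^k\tan2\theta_0$ and $G=\delta/\sin\theta_0\approx2^{k+1}$. Start from $(\theta,b)=(\theta_0,1/\delta)$, where the gap is at most $2$.

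Run either deterministic method of He et al. with $h=\frac12\|\cdot\|^2$, $\gamma_t=1$, shrinkage factor $1/2$, the metric projection and no correction. The trial point for stepsize $\alpha$ is $(\theta_0-\arctan(\alpha\delta),\,b-\alpha\delta)$. It is accepted if $f$ changes by at most $-\alpha\delta^2/2$. For $\alpha=2^{i-k}$, Taylor expansion gives a change of $(2^i-2+o(1))\alpha\delta^2$ as $\theta_0\to0$. The accepted stepsize is therefore $2^{-k}$, which sends $\theta_0$ exactly to $-\theta_0$.

This pattern repeats, and the gradient norm stays at $\sqrt2\,\delta$ for about $G/(2\delta^2)$ iterations. Our method reaches accuracy $\delta$ in $\mathcal O(\delta^{-2}+G/\delta+G^2)$ queries.

**Density matrices.** Nonlinear eigenvalue problems can be posed on the manifold of rank-$p$ orthogonal projectors $P=UU^\top\in\mathbb R^{m\times m}$. The Riemannian gradient is determined by the $p$ matrix-vector products $\nabla f(P)U$. The normal gradient contains a further block of size $(m-p)\times(m-p)$. With matrix-free access to $\nabla f(P)$, the two oracles have very different costs.

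### 1.2 Related works

**Gradient methods on submanifolds.** Suppose that $\|\nabla^2f\|\le L$, that $\|\nu\|\le G$, and that $\mathcal M$ has reach at least $1/\kappa$. The second derivative of $f$ along a unit-speed geodesic is then at most $L+\kappa G$. The analysis of Boumal et al. (2019) gives $\mathcal O((L+\kappa G)\Delta/\epsilon^2)$ iterations for Riemannian gradient descent. To our knowledge, this is the best previous bound with Riemannian gradients under these assumptions. Similar products of gradient and curvature constants appear in Balashov et al. (2019), Chen et al. (2020) and He et al. (2025). Ding et al. (2024) allow normal components in the search direction and prove convergence for a broad family of such directions.

If $\nabla f$ is available, one can apply the Bregman proximal gradient method of Bolte et al. (2018) with the indicator of $\mathcal M$ as the nonsmooth term. In the Euclidean case it needs $\mathcal O(L\Delta/\epsilon^2)$ gradients, whatever the curvature. Relative smoothness is due to Bauschke et al. (2017) and Lu et al. (2018). Our condition on $h$ is in the spirit of the kernel conditioning of Zhang (2024).

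**Learning from partial information.** Hanzely et al. (2018) maintain a gradient estimate from random sketches. Here the sketches are tangent spaces, which cannot be chosen independently of the query points. Our update is the relaxation step of Agmon (1954), and the division into serious and null steps comes from bundle methods. Jiang et al. (2023) use rejected trial steps to learn a Hessian approximation.

**Lower bounds.** The Euclidean bound $\Omega(L\Delta/\epsilon^2)$ is due to Carmon et al. (2020), from whom we borrow zero-chains, soft projection and the randomization argument. Smooth gates that track progress along a chain appear in Arjevani et al. (2023). Criscitiello and Boumal (2023) study the effect of intrinsic curvature on geodesically convex problems. Hamaguchi et al. (2026) prove lower bounds for convex constraints with Euclidean gradients. We know of no earlier result that determines the gap between the Riemannian and Euclidean gradient oracles.

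### 1.3 Main contributions

In Section 3, we give a Bregman method that learns its normal correction (Algorithm 1). Its complexity bound (Theorem 3.1) requires neither a compact sublevel set nor a Lipschitz constant for $g$. Even without knowledge of $\kappa$, the method confines the curvature to terms of order $\epsilon^{-1}$ and lower.

In Section 4, we prove a matching lower bound for $h=\frac12\|\cdot\|^2$ and $g\equiv0$. This determines the complexity up to absolute constants for all parameter values (Theorem 4.1). As $\epsilon\to0$, the results compare as follows.

| Oracle | Reach at least $1/\kappa$ | No bound on the reach |
|---|---|---|
| Euclidean gradient (known) | $\Theta(L\Delta\epsilon^{-2})$ | $\Theta(L\Delta\epsilon^{-2})$ |
| Riemannian gradient (known) | $\mathcal O((L+\kappa G)\Delta\epsilon^{-2})$ | none known to us |
| Riemannian gradient (this paper) | $\Theta(L\Delta\epsilon^{-2})$ | $\Theta(GL\Delta\epsilon^{-3})$ |

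In Section 5, we show that the second side of (1.2) is needed. Under the one-sided inequality used by He et al., the term $\kappa G\Delta/\epsilon^2$ is unavoidable when $\kappa\Delta\le G$, even on a round sphere (Theorem 5.1).

## 2 Preliminaries

We write $\mathcal T_x$ and $\mathcal N_x$ for the tangent and normal spaces of $\mathcal M$ at $x$, and $\mathcal P_S$ for the projection onto a set $S$. Thus $\operatorname{grad}f(x)=\mathcal P_{\mathcal T_x}\nabla f(x)$ and $\nu(x)=\mathcal P_{\mathcal N_x}\nabla f(x)$. Closed balls are denoted by $\overline{\mathbb B}(x,\rho)$. For the reference function we set

$$
H(y,\rho)=\max_{z\in\overline{\mathbb B}(y,\rho)}\|\nabla^2h(z)\|.
$$

**Definition 2.1 (Riemannian oracle).** A query is a point $x\in\mathcal M$, and the answer is $(f(x),\operatorname{grad}f(x))$. Only queries are counted.

**Definition 2.2 (Approximate stationarity).** For $x\in\mathcal M$, let

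$$
v(x)=\arg\min_{v\in\mathcal T_x}\ \langle\operatorname{grad}f(x),v\rangle+L\,D_h(x+v,x)+g(x+v).
$$

We call $x$ an $\epsilon$-stationary point if $L\|v(x)\|\le\epsilon$.

This is the measure of He et al. multiplied by $L$. It equals $\|\operatorname{grad}f(x)\|$ when $h=\frac12\|\cdot\|^2$ and $g\equiv0$.

**Assumption 2.1.** Let $L,G,\Delta>0$, $\chi\ge1$ and $\kappa\in(0,\infty]$.

1. The submanifold $\mathcal M$ is $C^\infty$, has no boundary, is a closed subset of $\mathbb R^n$, and satisfies
$$
\|\mathcal P_{\mathcal N_x}(y-x)\|\le\tfrac\kappa2\|y-x\|^2\qquad\text{for all }x,y\in\mathcal M.\tag{2.1}
$$
When $\kappa=\infty$, (2.1) imposes nothing.
2. The function $h$ is $C^2$ and $1$-strongly convex, and
$$
H(y,\|y-x\|)\,\|y-x\|^2\le2\chi\,D_h(y,x)\qquad\text{for all }x,y\in\mathbb R^n.\tag{2.2}
$$
3. The function $f$ satisfies (1.2).
4. The initial point $x_0\in\mathcal M$ satisfies $F(x_0)-\inf_{\mathcal M}F\le\Delta$. Moreover, $\|\nu(x)\|\le G$ for all $x\in\mathcal M$ with $F(x)\le F(x_0)$.

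Inequality (2.1) is equivalent to the reach being at least $1/\kappa$ (Federer, 1959, Theorem 4.18). Inequality (2.2) holds with $\chi=1$ for the Euclidean reference function, and with $\chi=153$ for the quartic one (Lemma A.1). Throughout, $\Lambda=G^2+GL\Delta/\epsilon$.

## 3 Bregman Gradient Method with a Learned Normal Correction

We keep an iterate $x_t$ and an estimate $u_t\in\mathcal N_{x_t}$ of $\nu(x_t)$. With $p_t=\operatorname{grad}f(x_t)+u_t$, the trial point is

$$
y_t\in\arg\min_{y\in\mathcal M}\ \langle p_t,y-x_t\rangle+\gamma D_h(y,x_t)+g(y).\tag{3.1}
$$

A minimizer exists because the objective is continuous and coercive and $\mathcal M$ is closed.

If $u_t$ were exact, $y_t$ would either be nearly stationary or give a definite decrease. When neither happens, we obtain a linear inequality for the unknown error

$$
e_t=\nu(x_t)-u_t=\nabla f(x_t)-p_t\in\mathcal N_{x_t},
$$

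and we use it to improve $u_t$.

> **Algorithm 1: Bregman gradient method with a learned normal correction**
>
> **Input:** $x_0\in\mathcal M$, the constants $L,G,\chi,\epsilon$, and $\gamma\ge2L$. Query $x_0$ and set $u_0=0$.
>
> **For** $t=0,1,\dots$ **do**
>
> 1. Compute $y_t$ from (3.1) and query it. Set $d_t=y_t-x_t$ and $v_t=v(y_t)$.
> 2. If $L\|v_t\|\le\epsilon$, return $y_t$.
> 3. Otherwise, if $8\chi\gamma\|d_t\|\le L\|v_t\|$, take a null step with $a_t=-\mathcal P_{\mathcal N_{x_t}}v_t$ and $b_t=L\|v_t\|^2/(4\chi)$.
> 4. Otherwise, if $F(y_t)>F(x_t)-\frac\gamma4D_h(y_t,x_t)$, take a null step with $a_t=\mathcal P_{\mathcal N_{x_t}}d_t$ and $b_t=\gamma\|d_t\|^2/8$.
> 5. Otherwise, take a serious step.
>
> *Null step:* $x_{t+1}=x_t$ and $u_{t+1}=u_t+b_ta_t/\|a_t\|^2$.
>
> *Serious step:* $x_{t+1}=y_t$ and $u_{t+1}=\mathcal P_{\overline{\mathbb B}(0,G)}\big(\mathcal P_{\mathcal N_{y_t}}p_t\big)$.

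We begin by bounding the variation of gradients and of tangent spaces.

**Lemma 3.1.** Suppose Assumption 2.1 holds. Let $x,y\in\mathcal M$ and $\rho=\|y-x\|$. Then

$$
\|\nabla h(y)-\nabla h(x)\|\le H(y,\rho)\rho,\qquad\|\nabla f(y)-\nabla f(x)\|\le LH(y,\rho)\rho.\tag{3.2}
$$

If $\kappa<\infty$, then $\|\mathcal P_{\mathcal N_x}v\|\le3\kappa\rho\|v\|$ for every $v\in\mathcal T_y$.

**Proof.** By (1.2), the functions $Lh\pm f$ are convex. If $f$ is $C^2$, this gives $\|\nabla^2f\|\le L\|\nabla^2h\|$, and (3.2) follows by integrating along $[x,y]$. In general, convolve $f$ and $h$ with the same mollifier and pass to the limit.

For the last claim, assume $\|v\|=1$ and $\rho>0$. Since $\mathcal M$ is closed, the geodesic $c$ with $c(0)=y$ and $c'(0)=v$ exists for all times. Its acceleration is normal, so applying (2.1) to two nearby points of $c$ gives $\|c''\|\le\kappa$. Write

$$
\rho v=(c(\rho)-x)-(y-x)-(c(\rho)-y-\rho v).
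$$

Since $\|c(\rho)-x\|\le2\rho$, the projections of the three terms onto $\mathcal N_x$ have norms at most $2\kappa\rho^2$, $\kappa\rho^2/2$ and $\kappa\rho^2/2$. $\square$

The next lemma shows that every null step removes a fixed amount of squared error.

**Lemma 3.2.** Suppose Assumption 2.1 holds. At a null step, $a_t\ne0$ and

$$
\|e_{t+1}\|^2\le\|e_t\|^2-\Gamma^2,\qquad\text{where }\Gamma=\max\Big\{\frac{\epsilon}{64\chi},\frac{\gamma}{4\kappa}\Big\}.
$$

**Proof.** We drop the index $t$. In both cases $b>0$. It suffices to prove

$$
\langle e,a\rangle\ge b\qquad\text{and}\qquad b\ge\Gamma\|a\|.\tag{3.3}
$$

Indeed, the first inequality gives $a\ne0$, and

$$
\Big\|e-\frac{b\,a}{\|a\|^2}\Big\|^2=\|e\|^2-\frac{2b\langle e,a\rangle-b^2}{\|a\|^2}\le\|e\|^2-\frac{b^2}{\|a\|^2}.
$$

*Null step in Line 3.* Differentiate the objective of (3.1) along a curve in $\mathcal M$ that leaves $y$ with velocity $v$. Since $g$ is convex and locally Lipschitz, we obtain

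$$
\langle p+\gamma(\nabla h(y)-\nabla h(x)),v\rangle+g(y+v)-g(y)\ge0.
$$

The optimality condition for $v=v(y)$, tested against $0\in\mathcal T_y$, gives

$$
\langle\nabla f(y)+L(\nabla h(y+v)-\nabla h(y)),v\rangle+g(y+v)-g(y)\le0.
$$

Subtracting and using $p=\nabla f(x)-e$ yields

$$
\langle e,-v\rangle\ge L\langle\nabla h(y+v)-\nabla h(y),v\rangle+\langle\nabla f(y)-\nabla f(x)-\gamma(\nabla h(y)-\nabla h(x)),v\rangle.
$$

Let $\bar H=H(y,\|v\|)\ge1$. By (2.2), the first term is at least $LD_h(y,y+v)\ge L\bar H\|v\|^2/(2\chi)$. The test in Line 3 implies $\|d\|\le\|v\|$. By (3.2), the second term is therefore at least

$$
-2\gamma\bar H\|d\|\|v\|\ge-L\bar H\|v\|^2/(4\chi).
$$

Since $e\in\mathcal N_x$, we get $\langle e,a\rangle=\langle e,-v\rangle\ge b$.

Next, $\|a\|\le\|v\|$ and $L\|v\|>\epsilon$ give $b\ge\epsilon\|a\|/(4\chi)$. If $\kappa<\infty$, Lemma 3.1 also gives $\|a\|\le3\kappa\|d\|\|v\|\le3\kappa b/(2\gamma)$. This proves (3.3).

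*Null step in Line 4.* The tests in Lines 2 and 3 have failed, so

$$
\|d\|>\frac{\epsilon}{8\chi\gamma}.\tag{3.4}
$$

Comparing $y$ with $x$ in (3.1) gives $\langle p,d\rangle+\gamma D_h(y,x)+g(y)\le g(x)$. Together with (1.2) and $\gamma\ge2L$, this implies

$$
F(y)-F(x)\le\langle e,d\rangle-\tfrac\gamma2D_h(y,x).
$$

The test in Line 4 now gives $\langle e,a\rangle=\langle e,d\rangle>\frac\gamma4D_h(y,x)\ge b$.

Finally, $\|a\|\le\|d\|$ and (3.4) give $b\ge\epsilon\|a\|/(64\chi)$. If $\kappa<\infty$, (2.1) gives $\|a\|\le\kappa\|d\|^2/2=4\kappa b/\gamma$. $\square$

A serious step may increase the error, but the increase can be charged to the decrease of $F$.

**Lemma 3.3.** Suppose Assumption 2.1 holds. At a serious step, the decrease $\Delta_t=F(x_t)-F(x_{t+1})$ satisfies

$$
\Delta_t\ge\frac{\epsilon^2}{512\chi^2\gamma},\qquad\|e_{t+1}\|^2\le\|e_t\|^2+\frac{256\chi^2GL}{\epsilon}\,\Delta_t.
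$$

**Proof.** Inequality (3.4) still holds, and $\Delta_t\ge\frac\gamma4D_h(y_t,x_t)\ge\frac\gamma8\|d_t\|^2$. This gives the first claim. By (3.2), (2.2) and (3.4),

$$
\|\nabla f(y_t)-\nabla f(x_t)\|\le\frac{2\chi LD_h(y_t,x_t)}{\|d_t\|}\le\frac{64\chi^2L\Delta_t}{\epsilon}.
$$

The method is monotone, so $\|\nu(y_t)\|\le G$ and hence $\|e_{t+1}\|\le2G$. The projection onto $\overline{\mathbb B}(0,G)$ is nonexpansive and fixes $\nu(y_t)$. Therefore

$$
\|e_{t+1}\|\le\|\mathcal P_{\mathcal N_{y_t}}(\nabla f(y_t)-p_t)\|\le\|e_t\|+\frac{64\chi^2L\Delta_t}{\epsilon}.
$$

If $\|e_{t+1}\|\le\|e_t\|$, the second claim is trivial. Otherwise $\|e_{t+1}\|+\|e_t\|\le4G$, and the claim follows by factoring the difference of squares. $\square$

**Theorem 3.1.** Suppose Assumption 2.1 holds. Algorithm 1 returns an $\epsilon$-stationary point after at most

$$
2+\frac{512\chi^2\gamma\Delta}{\epsilon^2}+256\chi^2\Lambda\min\Big\{\Big(\frac{64\chi}{\epsilon}\Big)^2,\Big(\frac{4\kappa}{\gamma}\Big)^2\Big\}
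$$

queries. In particular, the following bounds hold with constants depending only on $\chi$.

1. For $\gamma=2L$, the number of queries is
$$
\mathcal O\Big(1+\frac{L\Delta}{\epsilon^2}+\Lambda\min\Big\{\frac1{\epsilon^2},\frac{\kappa^2}{L^2}\Big\}\Big).
$$
2. For $\kappa<\infty$ and $\gamma=\max\{2L,(\kappa^2\Lambda\epsilon^2/\Delta)^{1/3}\}$, it is
$$
\mathcal O\Big(1+\frac{L\Delta}{\epsilon^2}+\Big(\frac{\kappa^2\Delta^2\Lambda}{\epsilon^4}\Big)^{1/3}\Big).
$$

**Proof.** Consider any finite initial part of the run, with $S$ serious steps and $N$ null steps. The decreases $\Delta_t$ sum to at most $\Delta$, so Lemma 3.3 gives $S\le512\chi^2\gamma\Delta/\epsilon^2$. Since $\|e_0\|\le G$, summing the error bounds of Lemmas 3.2 and 3.3 gives

$$
N\Gamma^2\le G^2+\frac{256\chi^2GL\Delta}{\epsilon}\le256\chi^2\Lambda.
$$

Hence the method stops, after $S+N+2$ queries. The two special cases follow by substituting $\gamma$. $\square$

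**Remark 3.1.** The choice $\gamma=2L$ uses neither $\kappa$ nor $\Delta$. For $\kappa<\infty$ it gives

$$
\mathcal O\Big(1+\frac{L\Delta}{\epsilon^2}+\frac{\kappa^2G\Delta}{L\epsilon}+\frac{\kappa^2G^2}{L^2}\Big),
$$

whose leading term involves neither the manifold nor $G$.

Subproblem (3.1) uses no queries, but it can be computationally hard for general $g$. In the following cases it is a single projection, for example a polar decomposition on the Stiefel manifold.

**Proposition 3.1.** Let $g\equiv0$. Suppose that $h=\frac12\|\cdot\|^2$, or that $h$ is the quartic reference function and $\mathcal M$ lies in a sphere centered at the origin. Then (3.1) is equivalent to $y_t\in\mathcal P_{\mathcal M}(\nabla h(x_t)-p_t/\gamma)$.

**Proof.** Subproblem (3.1) minimizes $h(y)-\langle\nabla h(x_t)-p_t/\gamma,y\rangle$ over $\mathcal M$. In both cases, $h(y)-\frac12\|y\|^2$ is constant on $\mathcal M$. $\square$

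In the Euclidean case, this is the projection-based update of He et al. with correction $-u_t/\gamma$. Our correction violates their size restriction, since it need not tend to zero with the Riemannian gradient.

## 4 A Matching Lower Bound

In this section $h=\frac12\|\cdot\|^2$ and $g\equiv0$. The letter $C$ denotes an absolute constant that may change from line to line.

**Definition 4.1.** Let $T^*=T^*(L,G,\kappa,\Delta,\epsilon)$ be the least integer $T$ with the following property. For every $n$, every $\mathcal M\subseteq\mathbb R^n$ as in Assumption 2.1 and every $x_0\in\mathcal M$, there is a randomized algorithm that succeeds with probability at least $1/2$ on every $f$ satisfying Assumption 2.1. Success means that one of the first $T$ queries is $\epsilon$-stationary.

The algorithm may depend on $\mathcal M$, so the hard manifold must reveal nothing about the hard function. Our construction rests on two observations. On a suitable fixed manifold, a linear function with gradient norm $\mathcal O(1)$ can hide a chain of $\eta^{-2}$ links, each of slope $\eta$. Moreover, smoothness allows this linear function to be exchanged for a new one over a unit distance, while the objective decreases by only $\mathcal O(\eta)$. We therefore build $J$ stages, and reveal the exit of each stage only after a new chain of length $K$ has been traversed.

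Fix two smooth functions on $\mathbb R$ with the following properties.

- The function $q$ takes values in $[0,1]$, vanishes on $[-\frac16,\frac16]$, and equals $1$ for $|\xi|\ge\frac14$.
- The function $\psi$ is nondecreasing and vanishes on $[-\frac18,\frac18]$. It satisfies $\psi'\ge1+|q'|$ for $\frac16\le|\xi|\le\frac14$, and $\psi'=0$ for $|\xi|\ge\frac12$.

In particular, $\psi'\ge|q'|$ everywhere. For $z\in\mathbb R^m$, let $r(z)=\sqrt{1+\|z\|^2}$ and $\pi(z)=\nabla r(z)=z/r(z)$.

**Lemma 4.1.** We have $\|\pi\|<1$, $\|\mathrm D\pi\|\le1$ and $\|\mathrm D^2\pi\|\le3$. If $|\pi_i(z)|\le\frac14$ and $c\ge1$, then $\|\nabla r(z)+c\nabla\pi_i(z)\|\ge\frac15$.

**Proof.** The derivative bounds follow from $\mathrm D\pi=(I-\pi\pi^\top)/r$ and the product rule. Let $\theta=c/r$, and let $\mathbf e_i$ be the $i$-th unit vector. The vector in question is $\pi+\theta(I-\pi\pi^\top)\mathbf e_i$.

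If $\theta\ge\frac12$, its $i$-th coordinate is at least $-\frac14+\frac{15}{32}>\frac15$. If $\theta<\frac12$, then $r>2$ and $\|\pi\|>\sqrt3/2$, so its norm exceeds $(\sqrt3-1)/2>\frac15$. $\square$

The active stage is selected by the gates

$$
\mu_j(s)=(1-q(s_j))\prod_{i<j}q(s_i),\qquad s\in\mathbb R^J,\quad j=1,\dots,J.
$$

Their derivatives are bounded independently of $J$.

**Lemma 4.2.** For all $s,a\in\mathbb R^J$, the vector $\mu=(\mu_j)_j$ is nonnegative and satisfies

$$
\|\mu\|_1\le1,\qquad\|\partial_i\mu\|_1\le2|q'(s_i)|,\qquad\|\mathrm D\mu[a]\|_1\le C\|a\|,\qquad\|\mathrm D^2\mu[a,a]\|_1\le C\|a\|^2.
$$

**Proof.** Put $q_i=q(s_i)$, and consider independent trials with success probabilities $q_i$. Then $\mu_j$ is the probability that the first failure occurs at trial $j$, so $\|\mu\|_1\le1$.

The vector $\mu$ is affine in each $q_k$. In $\partial\mu/\partial q_k$, the entries before $k$ vanish, and entry $k$ equals $-\prod_{l<k}q_l$. The later entries are nonnegative with sum at most $\prod_{l<k}q_l$. A further derivative in $q_i$, with $i<k$, deletes the factor $q_i$. Hence

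$$
\Big\|\frac{\partial\mu}{\partial q_k}\Big\|_1\le2\prod_{l<k}q_l,\qquad\Big\|\frac{\partial^2\mu}{\partial q_i\partial q_k}\Big\|_1\le2\prod_{l<k,\,l\ne i}q_l.
$$

The first inequality gives $\|\partial_i\mu\|_1\le2|q'(s_i)|$ and $\|\partial_i^2\mu\|_1\le2\|q''\|_\infty$.

Since $1-q$ is nonnegative with bounded second derivative, we have $(q')^2\le C(1-q)$. Therefore

$$
\sum_k\|\partial_k\mu\|_1^2\le C\sum_k(1-q_k)\prod_{l<k}q_l\le C,
$$

$$
\sum_{i<k}\|\partial_i\partial_k\mu\|_1^2\le C\sum_{i<k}(1-q_i)(1-q_k)\prod_{l<k,\,l\ne i}q_l\le C.
$$

The last sum is the probability of at least two failures. The remaining claims follow from the Cauchy–Schwarz inequality. $\square$

We now define the hard function in coordinates. For $\xi\in[-1,1]^{2K}$, with the convention $q(\xi_0)=1$, let

$$
A(\xi)=\sum_{k=1}^{2K}\big(q(\xi_{k-1})\xi_k+2\psi(\xi_k)\big),\qquad B(\xi)=\sum_{k=K+1}^{2K}q(\xi_k).
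$$

Then $|A|+|B|\le c_1K$ with $c_1=3+4\|\psi\|_\infty$. For a scalar $s$ with $|s|\le1$,

$$
\partial_k(A+sB)\ge q(\xi_{k-1})+2\psi'(\xi_k)-2|q'(\xi_k)|\ge q(\xi_{k-1}).\tag{4.1}
$$

Draw indices $\omega_j$ and $\sigma_{jk}$, for $j\le J$ and $k\le2K$, independently and uniformly from $\{1,\dots,m\}$. For $w\in(\mathbb R^m)^J$ and $z\in(\mathbb R^m)^{2K}$, each index selects a variable:

$$
s_j=\pi_{\omega_j}(w_j),\qquad\xi^j_k=\pi_{\sigma_{jk}}(z_k).
$$

Define

$$
U(w,z)=K\sum_{j=1}^J\big(r(w_j)+2c_1\psi(s_j)\big)+\sum_{k=1}^{2K}r(z_k)+\sum_{j=1}^J\mu_j(s)\big(A(\xi^j)+s_jB(\xi^j)\big).\tag{4.2}
$$

All stages share the same blocks $z_k$. This will keep the normal gradient bounded independently of $J$.

**Lemma 4.3.** If $|s_J|\le\frac14$, then $\|\nabla_wU\|\ge K/5$ or $\|\nabla_zU\|\ge1/5$.

**Proof.** Let $j$ be the first index with $|s_j|\le\frac14$. By the chain rule, $\nabla_{w_j}U=K(\nabla r(w_j)+c\nabla\pi_{\omega_j}(w_j))$, where $Kc$ is the partial derivative of (4.2) in $s_j$. Lemma 4.2 gives

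$$
Kc\ge\mu_j(s)B(\xi^j)+2c_1K\big(\psi'(s_j)-|q'(s_j)|\big),
$$

and both terms are nonnegative. If $|s_j|\ge\frac16$, then $c\ge1$, and Lemma 4.1 gives $\|\nabla_{w_j}U\|\ge K/5$.

Now suppose $|s_j|<\frac16$. Then $\mu_j(s)=1$ and all other gates vanish. If $|\xi^j_k|>\frac14$ for every $k$, then $B(\xi^j)=K$, and again $c\ge1$.

Otherwise, let $k$ be the first index with $|\xi^j_k|\le\frac14$. Then $q(\xi^j_{k-1})=1$. By (4.1), $\nabla_{z_k}U=\nabla r(z_k)+c'\nabla\pi_{\sigma_{jk}}(z_k)$ with $c'\ge1$. Lemma 4.1 gives $\|\nabla_{z_k}U\|\ge1/5$. $\square$

The next lemma is the usual randomized zero-chain argument. It allows the oracle to return the whole germ of the function at the query point.

**Lemma 4.4.** Let a function $V$ depend on $N$ independent uniform indices in $\{1,\dots,m\}$, divided into groups $1,\dots,T$. Suppose that each point $x$ determines, for each index, a nonrandom set of at most $n_0$ values. Say that $x$ *hits* the index if the index lies in this set.

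Assume that for each $i$ there is a function $V_i$, determined by groups $1,\dots,i$, such that $V=V_i$ near every point that hits no index in groups $i,\dots,T$. If $m\ge4n_0NT$, then for any randomized algorithm, with probability at least $3/4$, none of the first $T$ queries hits an index in group $T$.

**Proof.** Fix the random seed. Simulate the algorithm by answering its $i$-th query with the germ of $V_i$, extending its behavior arbitrarily to inconsistent histories. The $i$-th simulated query depends only on groups $1,\dots,i-1$. It therefore hits an index in groups $i,\dots,T$ with probability at most $n_0N/m$.

With probability at least $3/4$, this happens for no $i\le T$. On this event, induction on $i$ shows that the simulated run and the true run coincide. $\square$

It remains to realize $U$ as the restriction of an ambient smooth function to a manifold that does not depend on the indices.

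**Proposition 4.1.** There is an absolute constant $C_0\ge1$ with the following property. For all integers $J,K\ge1$ and all $0<\eta\le K^{-1/2}$, there are a closed submanifold $\mathcal M$ of some $\mathbb R^n$, a point $x_0\in\mathcal M$ and a random function $f\in C^\infty(\mathbb R^n)$ such that:

1. $\mathcal M$ satisfies (2.1) with $\kappa=C_0\eta K^{3/2}$.
2. $\|\nabla^2f\|\le C_0$ on $\mathbb R^n$, and $\|\nu\|\le C_0$ on $\mathcal M$.
3. $f(x_0)-\inf_{\mathcal M}f\le C_0\eta J$, and $f|_{\mathcal M}$ has compact sublevel sets.
4. For any randomized algorithm that receives germs of $f|_{\mathcal M}$, with probability at least $3/4$, the first $JK$ queries all satisfy $\|\operatorname{grad}f\|>\eta/C_0$.

If $J=1$, then $f$ can be taken linear.

**Proof.** *The manifold.* Let $\Phi(z)$ be the concatenation, over $k=1,\dots,2K$, of the blocks

$$
r(z_k),\qquad\pi(z_k),\qquad q(\pi(z_k)),\qquad\psi(\pi(z_k)),\qquad q(\pi(z_{k-1}))\otimes\pi(z_k).
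$$

Here $q$ and $\psi$ act coordinatewise, and the last block is omitted for $k=1$.

Since $q(0)=0$ and $\|\pi\|<1$, we have $\|q(\pi)\|\le\|q'\|_\infty$. By Lemma 4.1 and the product rule, the first two derivatives of every block are bounded by absolute constants. Each $z_k$ enters at most six blocks, so $\|\mathrm D\Phi\|\le C$ and $\|\mathrm D^2\Phi\|\le C$. Set

$$
\mathcal M=\{(w,\bar z,y):\ y=\Psi(\bar z)\},\qquad\Psi(\bar z)=\eta K^{-1/2}\Phi(K\bar z),
$$

and write $z=K\bar z$. Then $\|\mathrm D\Psi\|\le C\eta\sqrt K\le C$ and $\|\mathrm D^2\Psi\|\le C\eta K^{3/2}$.

The difference of two points of this graph differs from a tangent vector at the first point by the Taylor remainder of $\Psi$. This proves (1).

*The function.* Each summand of $\sum_kr(z_k)$, $A(\xi^j)$ and $B(\xi^j)$ is one coordinate of $\Phi(z)$, with coefficient $1$ or $2$. Hence there are vectors $\alpha_0,\alpha_j,\beta_j$, of norms $\sqrt2,\sqrt{10},1$, such that on $\mathcal M$

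$$
\langle\alpha_0,y\rangle=\frac\eta K\sum_kr(z_k),\qquad\langle\alpha_j,y\rangle=\frac\eta KA(\xi^j),\qquad\langle\beta_j,y\rangle=\frac\eta KB(\xi^j).
$$

The last two quantities lie in $[-c_1,c_1]$. Fix a smooth compactly supported function $\zeta$ that equals the identity on this interval, and define

$$
f(w,\bar z,y)=\eta\sum_j\big(r(w_j)+2c_1\psi(s_j)\big)+\langle\alpha_0,y\rangle+\sum_j\mu_j(s)E_j(s_j,y),
$$

where $E_j(s_j,y)=\zeta(\langle\alpha_j,y\rangle)+s_j\zeta(\langle\beta_j,y\rangle)$. On $\mathcal M$ we have $f=\eta U/K$.

*Smoothness.* The first sum has a block-diagonal Hessian of norm at most $C\eta$, and the second term is linear. For $|s_j|\le1$, each $E_j$ and its first two derivatives are bounded by $C$. By the product rule and the $\ell_1$ bounds of Lemma 4.2, the same is true of $\sum_j\mu_jE_j$ as a function of $(s,y)$. By Lemma 4.1, the first two derivatives of $w\mapsto s$ are bounded by $1$ and $3$. Thus $\|\nabla^2f\|\le C$.

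The function $f$ does not depend on $\bar z$, and $(\nabla_wf,0,0)$ is tangent to $\mathcal M$. Since $\|\mu\|_1\le1$, we get $\|\nu\|\le\|\nabla_yf\|\le C$. This proves (2).

*The gap.* Let $x_0$ correspond to $(w,z)=(0,0)$. We have $U(0,0)=KJ+2K$ and

$$
U(w,z)\ge K\sum_jr(w_j)+\sum_kr(z_k)-CKJ.
$$

Since $r\ge1$ and $r$ is coercive, (3) follows.

*Hardness.* The manifold does not depend on the indices, so querying $f|_{\mathcal M}$ is equivalent to querying $U$. Say that a point hits an index if the selected variable has absolute value at least $\frac18$. Since $\|\pi\|<1$, we may take $n_0=64$. Order the indices stage by stage, and divide stage $j$ into the $K+1$ groups

$$
\{\sigma_{j1}\},\ \dots,\ \{\sigma_{jK}\},\ \{\sigma_{j,K+1},\dots,\sigma_{j,2K},\omega_j\}.
$$

Let $U_i$ be obtained from (4.2) by replacing with zero every variable whose index lies in a group after the $i$-th.

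Consider a point that hits no index in group $i$ or later. Near this point, $q$ and $\psi$ vanish at all the corresponding variables, as they do at zero. Apart from $q$ and $\psi$, a replaced variable enters (4.2) in one of three ways:

- $\xi^j_k$, with $k\ge2$, is multiplied by $q(\xi^j_{k-1})$.
- $\xi^j_1$, with $j\ge2$, is multiplied by the factor $q(s_{j-1})$ of $\mu_j$.
- $s_j$ is multiplied by $B(\xi^j)$.

Each multiplier involves only the same group or the preceding one, so it vanishes. Hence $U=U_i$ near the point.

Take $m$ as large as Lemma 4.4 requires. With probability at least $3/4$, the first $J(K+1)$ queries have $|s_J|<\frac18$. At such a query, the gradient of $f|_{\mathcal M}$ in the coordinates $(w,\bar z)$ is $(\eta\nabla_wU/K,\ \eta\nabla_zU)$. By Lemma 4.3, its norm is at least $\eta/5$. The parametrization of $\mathcal M$ is $C$-Lipschitz, so $\|\operatorname{grad}f\|\ge\eta/(5C)$. This proves (4).

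*The linear case.* For $J=1$, delete the variable $w$ and take $f=\langle\alpha_0+\alpha_1,y\rangle$. On $\mathcal M$ this equals $\eta U^{\rm lin}/K$, where

$$
U^{\rm lin}(z)=\sum_kr(z_k)+A(\xi^1).\tag{4.3}
$$

Claims (1)–(3) hold as before. By (4.1) and Lemma 4.1, $\|\nabla U^{\rm lin}\|\ge\frac15$ whenever $|\xi^1_{2K}|\le\frac14$. Lemma 4.4, applied with $2K$ singleton groups, gives (4). $\square$

**Theorem 4.1.** For all $L,G,\Delta,\epsilon>0$ and $\kappa\in(0,\infty]$, we have, up to absolute constants,

$$
T^*\asymp1+\frac{L\Delta}{\epsilon^2}+Q,\qquad\text{where }Q=\min\Big\{\frac{\Lambda}{\epsilon^2},\Big(\frac{\kappa^2\Delta^2\Lambda}{\epsilon^4}\Big)^{1/3}\Big\}.
$$

The upper bound is attained by a deterministic algorithm. The lower bound remains true if the oracle returns the germ of $f|_{\mathcal M}$, and hence all Riemannian derivatives.

**Proof.** The upper bound is Theorem 3.1 with $\chi=1$ and the better of the two choices of $\gamma$.

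For the lower bound, clearly $T^*\ge1$. We use repeatedly that an algorithm that fails with probability $3/4$ on a random instance fails with at least that probability on some fixed instance.

The term $L\Delta/\epsilon^2$ is the bound of Carmon et al. (2020). To obtain it for germs, use (4.3) on the flat space $\mathbb R^{2Km}$, where $\nu=0$. Each summand of $U^{\rm lin}$ involves at most two consecutive blocks, so its Hessian is bounded by some $C$ and its gap by $CK$. Take

$$
f(x)=6\epsilon\ell\,U^{\rm lin}(x/\ell),\qquad\ell=\frac{6C\epsilon}{L},\qquad K=\Big\lfloor\frac{L\Delta}{36C^2\epsilon^2}\Big\rfloor.
$$

This gives $T^*\ge K+1$, which also holds trivially if $K=0$. Hence $T^*=\Omega(L\Delta/\epsilon^2)$.

For the term $Q$, set

$$
\eta=\frac{C_0^2\epsilon}{G},\quad\bar J=\max\Big\{1,\frac{L\Delta}{C_0^2G\epsilon}\Big\},\quad R=\frac{\Delta}{C_0^2\epsilon\bar J},\quad\bar K=\min\Big\{\frac1{\eta^2},\Big(\frac{\kappa R}{C_0\eta}\Big)^{2/3}\Big\}.
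$$

Since $\bar JG^2\asymp\Lambda$, we have

$$
\bar J\bar K\asymp\min\Big\{\frac{\bar JG^2}{\epsilon^2},\Big(\frac{\kappa^2\Delta^2\bar JG^2}{\epsilon^4}\Big)^{1/3}\Big\}\asymp Q.
$$

If $\bar K<1$, then $\bar K\le\sqrt{\bar K}\le G/\epsilon$. Hence $\bar J\bar K\le1+L\Delta/\epsilon^2$, and the previous bounds suffice.

If $\bar K\ge1$, apply Proposition 4.1 with $J=\lfloor\bar J\rfloor$ and $K=\lfloor\bar K\rfloor$, choosing the linear instance when $\bar J=1$. Replace $\mathcal M$ by $R\mathcal M$, and $f$ by $x\mapsto(GR/C_0)f(x/R)$. The rescaled instance satisfies Assumption 2.1:

- Inequality (2.1) holds with constant $C_0\eta K^{3/2}/R\le\kappa$.
- The Hessian vanishes if $\bar J=1$. Otherwise its norm is at most $G/R=L$.
- The normal gradient has norm at most $G$.
- The gap is at most $GR\eta J\le\Delta$.

With probability at least $3/4$, the first $JK$ queries have gradient norm larger than $G\eta/C_0^2=\epsilon$. Therefore $T^*>JK\ge\bar J\bar K/4$. $\square$

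## 5 Extension to the One-Sided Setting

Lemma 3.3 uses both sides of (1.2) to show that $\nu$ changes slowly. Under the upper inequality alone, no algorithm can remove the curvature term. It suffices to consider concave functions, since they satisfy that inequality for every $L\ge0$.

**Theorem 5.1.** Let $\kappa,G,\Delta,\epsilon>0$ with $\kappa\Delta\le G$, and let $\mathcal M$ be a round sphere of radius $1/\kappa$ and sufficiently large dimension. Consider smooth concave functions $f$ with $\|\nu\|\le G$ on $\mathcal M$ and $\max_{\mathcal M}f-\min_{\mathcal M}f\le\Delta$. Any randomized algorithm that finds a point with $\|\operatorname{grad}f\|\le\epsilon$ with probability at least $1/2$ on all such functions needs $\Omega(\kappa G\Delta/\epsilon^2)$ queries on $\mathcal M$. This holds even if the oracle also returns $\nabla f$.

**Proof.** Let $\phi:\mathbb R\to[-1,1]$ be smooth, equal to the identity on $[-\frac14,\frac14]$, and such that $\phi'=0$ for $|\xi|\ge1$. For $x\in(\mathbb R^m)^K$ and independent uniform indices $\sigma_k$, put $\xi_k=(x_k)_{\sigma_k}$ and

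$$
V(x)=\sum_{k=1}^K\big(q(\xi_{k-1})\phi(\xi_k)+\psi(\xi_k)\big),\qquad q(\xi_0)=1.
$$

The Hessian of $V$ in $\xi$ is tridiagonal with bounded entries. The derivative $\partial V/\partial\xi_k$ is bounded and vanishes for $|\xi_k|\ge1$. Hence, for an absolute constant $C_1\ge1$,

$$
\|\nabla^2V\|\le C_1,\qquad\sup V-\inf V\le C_1K,\qquad|\langle\nabla V(x),x\rangle|\le C_1K.
$$

Consider the concave function $f_0=V-\frac{C_1}2\|\cdot\|^2$ on the sphere of radius $\varrho$ about the origin, where $\varrho^2\ge C_1K$. Its normal gradient has norm at most $C_1K/\varrho+C_1\varrho\le2C_1\varrho$.

Suppose $|\xi_K|\le\frac14$, and let $k$ be the first index with $|\xi_k|\le\frac14$. Since $\psi'\ge|q'|$, the corresponding coordinate of $\operatorname{grad}f_0$ is

$$
\frac{\partial V}{\partial\xi_k}-\frac{\langle\nabla V(x),x\rangle}{\varrho^2}\,\xi_k\ge1-\frac14.
$$

Apply Lemma 4.4 to ambient germs, with singleton groups and $n_0=64\varrho^2$. The truncated functions are obtained by setting the later variables to zero, as in Proposition 4.1. With probability at least $3/4$, the first $K$ queries satisfy $\|\operatorname{grad}f_0\|\ge\frac34$.

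Finally, take $f(x)=2\epsilon\ell f_0(x/\ell)$, with

$$
\varrho=\frac{G}{4C_1\epsilon},\qquad\ell=\frac1{\kappa\varrho},\qquad K=\Big\lfloor\frac{\kappa G\Delta}{16C_1^3\epsilon^2}\Big\rfloor.
$$

The claim is trivial if $K=0$. Otherwise, $\kappa\Delta\le G$ ensures $\varrho^2\ge C_1K$. The rescaled sphere has radius $1/\kappa$, the normal gradient is at most $G$, and the oscillation is at most $2\epsilon\ell C_1K\le\Delta$. On the event above, the first $K$ queries have gradient norm at least $3\epsilon/2$. $\square$

## 6 Conclusions

We determined the worst-case cost of finding a stationary point on an embedded submanifold from function values and Riemannian gradients. When the reach is bounded below, a learned normal correction matches the complexity of the Euclidean gradient oracle to leading order. When it is not, the missing normal gradient costs a factor of order $G/\epsilon$, and higher Riemannian derivatives do not reduce this cost.

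The results count queries and not arithmetic operations. The lower bound is proved for the Euclidean reference function, on manifolds whose dimension and codimension grow with $1/\epsilon$. The exact complexity on a prescribed manifold, such as the Stiefel manifold, remains open.

## Appendix

**Lemma A.1.** The function $h=\frac14\|\cdot\|^4+\frac12\|\cdot\|^2$ satisfies (2.2) with $\chi=153$.

**Proof.** Let $a=\|y\|$ and $b=\|y-x\|$. Since $\nabla^2h(z)=(1+\|z\|^2)I+2zz^\top$, we have $H(y,b)=1+3(a+b)^2$. Taylor's formula gives

$$
D_h(y,x)\ge b^2\int_0^1\tau\big(1+(a-\tau b)^2\big)\,\mathrm d\tau=b^2\Big(\frac12+\frac{(a+b)^2}{102}+\frac{(10a-7b)^2}{204}\Big).
$$

Therefore $306\,D_h(y,x)\ge H(y,b)\,b^2$. $\square$
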